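# Guaranteed Symmetric Orthogonal Tensor Decomposition from Nearly $d^2$ Entries via Diagonal-Guided Fiber Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal CP decomposition is a basic step in spectral learning. Standard algorithms read all $d^3$ entries of the tensor, and algorithms that read fewer assume small rank, incoherence, genericity or side information. We propose *Diagonal-Guided Fiber Sampling* (d-FS), which decomposes any symmetric orthogonal tensor of rank $R\le d$ and condition number $\kappa$ from $d^2+dR\cdot\mathrm{poly}(\kappa,\log d)$ entries. It runs in polynomial time and needs neither incoherence nor a spectral gap. The entries are chosen in two rounds, and their number does not depend on the target accuracy. For bounded $\kappa$ this is optimal up to logarithmic factors, since $\Omega(d^2)$ entries are necessary already at rank 9. With only one round, or without symmetry, $\Omega(d^3)$ entries are necessary. Approximate recovery from $\tilde O(d^2)$ entries remains possible under Gaussian noise of operator norm $d^{-1/2}/\mathrm{polylog}\,d$.

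## 1 Introduction

Many latent variable models can be learned by whitening a third-order moment and decomposing the result [1]. The tensor to be decomposed has the form
$$\mathcal T=\sum_{l=1}^R\lambda_l\,u_l\otimes u_l\otimes u_l\in\mathbb R^{d\times d\times d},\tag{1}$$
with orthonormal components $u_l$ and positive weights $\lambda_l$. It has $d^3$ entries but only $O(d^2)$ parameters.

**Two Slice-Based Initializations.** Huang, Li and You [9] start their subspace iteration from a matrix built out of the slices $T_s=\mathcal T(I,I,e_s)$. For asymmetric tensors they use $\sum_sT_sT_s^\top$. For symmetric tensors they use $\mathcal T(I,I,v)$, where $v_s=\operatorname{trace}T_s$. On a tensor of the form (1) the two matrices are equal. Yet the diagonal of the first is a sum over all $d^3$ entries, while the diagonal of the second involves only the $d^2$ entries $\mathcal T_{iik}$. These few entries therefore tell us where the mass of the whole tensor lies.

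**Reading Few Entries.** This suggests a question. *Can slice-based initialization, and the decomposition after it, always be carried out with about as many entries as one slice contains?* For generic components one slice determines everything. In the worst case, however, each slice sees only a few components, so no small set of complete slices is enough. We show that the answer is nevertheless yes for every well-conditioned symmetric tensor, even at full rank.

### 1.1 Summary of Contribution

**Contribution to Symmetric Tensor Decomposition.** Our d-FS reads the entries $\mathcal T_{iik}$ and then one batch of random fibers. Its main new ingredient is a bounded estimator of a *nonlinear* function of a slice, computed from a few columns. A random signed sum of these estimators replaces the usual random linear combination of slices.

**Contribution to Lower Bounds.** We show that the $d^2$ term, the second round and the symmetry are all necessary.

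**Theorem 1.1 (Informal d-FS Recovery Guarantee).** *Let $\mathcal T$ be as in (1), with all weights in $[1/\kappa,1]$. After reading $d^2+dR\cdot\mathrm{poly}(\kappa,\log d)$ entries in two rounds, d-FS recovers all components and weights to any accuracy, with probability at least $0.99$.*

| Method | Entries read | Main requirement |
|---|---|---|
| Slice-initialized subspace iteration [9] | $d^3$ | spectral gaps |
| Importance-sampled power method [17] | sublinear in some regimes | slice norms given, or small $R$ |
| Sum-of-squares completion [16] | $\tilde O(\mu^{O(1)}Rd^{3/2})$ | coherence $\mu$ |
| Adaptive slice completion [8] | $\tilde O(s\mu dR)$ | coherence $\mu$; any $s$ rows of a factor have Kruskal rank $\ge2$ |
| Wedge sampling [12] | $\tilde O(d)$ | bounded $R,\mu,\kappa$ |
| **d-FS** | $d^2+\tilde O(\kappa^{O(1)}dR)$ | condition number $\kappa$ |

**Table 1:** Guarantees for symmetric orthogonal tensors. The definition of coherence varies between papers, and several of these methods also cover other tensor models.

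## 2 Related Work

**Sublinear methods.** The closest work is that of Song, Woodruff and Zhang [17], who estimate the contractions in the tensor power method by importance sampling. They need the slice norms. For symmetric tensors with positive weights they estimate these norms at even order, and at order three when the rank is small. They also observe that sublinear algorithms are impossible for general asymmetric tensors. We borrow their idea of sampled contractions for our refinement stage, and we treat order three at every rank. Musco and Woodruff [13] exploit the diagonal of a positive semidefinite matrix in a similar spirit. Our slices are indefinite.

**Completion methods.** Completion from uniform samples [16] or designed samples [8, 12] relies on incoherence. Under their assumptions these methods can use far fewer than $d^2$ entries. They give no subcubic bound for all tensors of the form (1). For example, $u_l=e_l$ with $R=d$ forces $s=d$ in [8].

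**Matrix-based methods.** Jennrich's algorithm [11] and its joint diagonalization variants [10] use random linear combinations of slices. Forming such a combination requires every entry.

**Borrowed tools.** Lemma 4.1 is an instance of the associativity equations for orthogonal tensors [3]. Sampling by squared length goes back to [6], and our heavy-tailed scaling follows precision sampling [2]. We also use shifted grids [5], a metric median [14], and a product of independent sampling operators as in the golfing scheme [7].

## 3 Tensor & Sampling Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, and $M^+$ for the pseudoinverse. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants. Computation is in real arithmetic, with symmetric eigendecomposition and elementary functions as primitives.

**Fibers and slices.** The fiber $t_{ij}\in\mathbb R^d$ has entries $\mathcal T_{ijk}$. For a symmetric tensor it is column $j$ of $T_i$. Put $T(y)=\mathcal T(I,I,y)$, so that $T(y)_{ij}=\langle t_{ij},y\rangle$.

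**Matrix contraction.** For $Y\in\mathbb R^{d\times d}$, let $\mathcal T[Y]=\sum_{ij}Y_{ij}t_{ij}$. For a set $\Omega$ of index pairs, $Y_\Omega$ keeps the entries in $\Omega$ and sets the others to zero.

**Median.** Given finitely many points, consider for each the smallest ball centered at it that contains more than half of them. A *median* is a point whose ball has the least radius. If more than half of the points lie within $a$ of $u$, that radius is at most $2a$, and so a median lies within $3a$ of $u$.

**Matrix Bernstein inequality** [18]. Let $X_i$ be independent, centered, symmetric $d\times d$ matrices with $\|X_i\|\le b$ and $\|\sum\mathbb EX_i^2\|\le\omega$. Then
$$\Pr\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{\omega+bt/3}\Big).$$

## 4 Entry-Access Tensor Decomposition Model

Let $\mathcal T$ be as in (1), scaled so that all $\lambda_l\le1$. The rank is unknown. We are given $\kappa\ge1$ and seek the components with $\lambda_l\ge1/\kappa$. Throughout, $L=\ln(3d\kappa)$.

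Extend the $u_l$ to an orthonormal basis, set $\lambda_l=0$ for $l>R$, and put $w_l=\lambda_lu_l$. Then
$$T_s=\sum_lw_{ls}u_lu_l^\top,\qquad \sum_sT_s^2=\sum_{ij}t_{ij}t_{ij}^\top=\sum_l\lambda_l^2u_lu_l^\top\preceq I,\qquad v=\sum_jt_{jj}=\sum_lw_l.\tag{2}$$

The algorithm reads entries of $\widehat{\mathcal T}=\mathcal T+\Phi$, whose fibers and slices carry hats. The noise $\Phi$ is symmetric, and $\nu$ denotes an upper bound on $\max_s\|\Phi(I,I,e_s)\|$. In the noiseless case $\nu=0$. A *round* is a set of entries chosen before any of them is read.

**Lemma 4.1 (Fiber Norms from the Diagonal).** $\|t_{ij}\|^2=\langle t_{ii},t_{jj}\rangle$ *for all $i,j$.*

Indeed, both sides equal $\sum_l\lambda_l^2u_{li}^2u_{lj}^2$.

**Sampling Scores.** Positive numbers $\rho_{ij}\ge\|\hat t_{ij}\|^2$ are called *valid scores*, and we write $W=\sum_{ij}\rho_{ij}$. In the noiseless case the first round reads all $t_{ii}$ and sets
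$$\rho_{ij}=\langle t_{ii},t_{jj}\rangle+d^{-2},\qquad\text{so that}\qquad W=\|\mathcal T\|_F^2+1\le R+1.\tag{3}$$

**Sketches.** A *sketch of strength $K\ge1$* reads each fiber independently with probability $p_{ij}=\min\{1,K\rho_{ij}\}$. With $\chi_{ij}$ the sampling indicators, it defines
$$\mathcal S[Y]=\sum_{ij}\frac{\chi_{ij}}{p_{ij}}Y_{ij}\hat t_{ij},\qquad G=\sum_{ij}\frac{\chi_{ij}}{p_{ij}}\hat t_{ij}\hat t_{ij}^\top.$$
It reads at most $KW$ fibers in expectation. For fixed $Y$,
$$\mathbb E\|\mathcal S[Y]-\widehat{\mathcal T}[Y]\|^2=\sum_{ij}(p_{ij}^{-1}-1)Y_{ij}^2\|\hat t_{ij}\|^2\le\|Y\|_F^2/K.\tag{4}$$

### 4.1 Difficulty of Reading Few Entries

**Theorem 4.2 (Lower Bounds).** *Suppose a randomized algorithm reads at most $q$ entries and, with probability at least $2/3$, recovers all components to accuracy $1/10$ up to sign. Even for noiseless tensors with all weights equal to 1:*

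1. *$q=\Omega(d^2)$ on symmetric orthogonal tensors of any given rank $9\le R\le d/2$;*
2. *$q=\Omega(d^3)$ on symmetric orthogonal tensors of rank 4, if only one round is used;*
3. *$q=\Omega(d^3)$ on asymmetric tensors of rank 1.*

Part 3 is the known obstruction noted in [17]. The proofs are in Appendix A.

**Insufficiency of Sampled Power Iteration.** Knowing the fiber norms does not by itself solve the problem. Take $R=d$, equal weights and a random unit vector $x$. The power update $\mathcal T[xx^\top]$ has norm of order $d^{-1/2}$. To make the error bound (4) smaller than this, we need $K$ of order $d$, which is a budget of $d^3$ entries. Weak sketches become useful only near a component, so the main task is initialization.

## 5 Two-Round Symmetric Tensor Decomposition

We analyze d-FS in two steps. **(1)** Under a sufficient initialization condition, Algorithm 1 converges to the exact decomposition. **(2)** Algorithm 2 meets that condition. All sampling probabilities depend only on the scores and on private randomness, so the fibers for both algorithms are read together in the second round. This section is noiseless.

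### 5.1 Refinement under the Sufficient Initialization Condition

**Definition 5.1 (Sufficient Initialization Condition).** Unit vectors $x_1,\dots,x_R$ are *sufficient* if $\|x_l-u_l\|\le1/(100\kappa^2)$ for every $l\le R$.

> **Algorithm 1: Sampled Refinement**
>
> 1. Draw $J$ groups of $J$ independent sketches of strength $K$, where $J=\lceil C_1L\rceil$ and $K=C_2\kappa^4L$. Let $\Omega$ be the set of all sampled pairs and $V$ the span of their fibers.
> 2. For each initial vector $x$, go through the groups in order. In each group, compute $G^+\mathcal S[xx^\top]$ for every sketch, normalize the nonzero results, and replace $x$ by a median of the $J$ results.
> 3. Set $w=\langle v,x\rangle x$ and repeat the Gauss–Newton step
> $$w\leftarrow w-D_w^+\big(T(w)-ww^\top\big)_\Omega,$$
> where $D_w$ is the linear map on $V$ given by $D_wy=(T(y)-wy^\top-yw^\top)_\Omega$.
> 4. Return the weight $\|w\|$ and the component $w/\|w\|$.

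The matrix $G$ is a sampled version of the asymmetric initialization matrix of [9]. Multiplying by $G^+$ cancels the sampling error exactly at each true component.

**Theorem 5.2 (Noiseless Conditional Convergence).** *Assume that all $R$ weights are at least $1/\kappa$, and that the initial vectors are sufficient and independent of the sketches. With probability at least $0.997$, the following holds for every $j\ge0$: after $j$ Gauss–Newton steps, each returned weight and component has error at most $2^{-2^j}$.*

The proof is in Appendix B.

### 5.2 Sufficient Initialization

**Theorem 5.3 (Noiseless Initialization).** *Let $0<\eta\le1/(10\kappa)$. Algorithm 2 reads $O(L^{16}\kappa^4\eta^{-4}W)$ fibers in expectation and runs in time polynomial in $d,\kappa,1/\eta$. With probability at least $0.997$ it returns one pair $(\hat\lambda_l,x_l)$ for each $l$ in a set $\mathcal I$, where*
$$\{l:\lambda_l\ge1/\kappa\}\subseteq\mathcal I\subseteq\{l:\lambda_l\ge1/(2\kappa)\},\qquad\|x_l-u_l\|\le\eta,\qquad|\hat\lambda_l-\lambda_l|\le\eta.$$

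The proof is in Appendix C. The smaller weights are unrestricted, so taking $\kappa=1/\lambda_r$ gives a list that contains the top $r$ components.

For full recovery, take $\eta=1/(100\kappa^2)$ and apply Theorem 5.2. We abort if the second round would exceed 1000 times its expected size, which has probability at most $0.001$. This proves our main result.

**Theorem 5.4 (d-FS Recovery Guarantee).** *If all $R$ weights lie in $[1/\kappa,1]$, then d-FS reads*
$$d^2+O(\kappa^{12}L^{16}\,dR)$$
*entries in two rounds. With probability at least $0.99$, for every $\epsilon\in(0,1/4)$, it returns all weights and components to accuracy $\epsilon$ in time $\mathrm{poly}(d,\kappa)\cdot\log\log(1/\epsilon)$.*

## 6 Sampled Slice-Based Initialization

Every function of a slice is diagonal in the basis $(u_l)$. We are therefore free to choose a function that is easy to estimate, and we use
$$f(y)=\tfrac13(\sin2y-2\sin y).$$

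### 6.1 Estimating a Function of One Slice

Fix a slice index $s$, a scale $\tau>0$ and an integer $n$. Put $p_j=\min\{1,n\tau^2\rho_{sj}\}$. Let $S_1,S_2$ be diagonal matrices whose $j$th entries equal $p_j^{-1/2}$ with probability $p_j$ and $0$ otherwise, all independently. With $\widehat N=\tau\widehat T_s$, form
$$X=\begin{pmatrix}0&\widehat NS_1&\widehat NS_2\\S_1\widehat N&0&S_1\widehat NS_2\\S_2\widehat N&S_2\widehat NS_1&0\end{pmatrix}.$$
Because $\widehat N$ is symmetric, the sampled columns determine $X$. Define $F_s(\tau)$ to be the top-left $d\times d$ block of the matrix function $\sin X$, and set $F_s(0)=0$.

**Lemma 6.1 (Slice Estimator).** *The matrix $F_s(\tau)$ is symmetric, has norm at most 1, and satisfies*
$$\mathbb E\big(F_s(\tau)-f(\tau T_s)\big)^2\preceq\tau^2\Big(\frac2nT_s^2+4\nu^2I\Big).$$

The sampling term is a multiple of $T_s^2$, and these matrices sum to at most $I$ by (2). We can therefore add the estimators of all $d$ slices without losing a factor of $d$.

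### 6.2 Combining the Slices

Let $\tau_*=12\kappa\sqrt d$. A *random scale* has density $2\tau^{-3}$ on $[1,\tau_*]$ and equals $0$ with the remaining probability. Thus $\mathbb E\tau^2=2\ln\tau_*=O(L)$.

The reason for this law is as follows. A component spread over $k$ coordinates has eigenvalues of order $k^{-1/2}$ in $k$ slices. About one of those slices receives a scale of order $\sqrt k$, whatever the value of $k$.

Set
$$B=\lceil16\ln(1000d^2)\rceil,\quad\delta=C_0L,\quad h=4B(B+1)\delta,\quad n=\lceil C_3L^7\kappa^2/\eta^2\rceil.\tag{5}$$

> **Algorithm 2: Sampled Slice-Based Initialization**
>
> 1. For $b=1,\dots,B$, form $\widetilde M_b=\sum_{s=1}^d\sum_{a=1}^n\sigma_{bsa}F_s(\tau_{bsa})$. The uniform signs $\sigma_{bsa}$, random scales $\tau_{bsa}$ and column samples are drawn independently for each term.
> 2. Run Algorithm 3 on these matrices.
> 3. For each returned vector $x$, let $\hat\lambda$ be the ordinary median of $\langle x,\mathcal S[xx^\top]\rangle$ over $2\lceil CL\rceil+1$ fresh sketches of strength $n$. If $\hat\lambda<0$, negate both $x$ and $\hat\lambda$.
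> 4. Discard pairs with $\hat\lambda<3/(4\kappa)$. Return a maximal subset of the rest whose vectors are pairwise at distance at least 1.

The target of $\widetilde M_b$ is
$$M_b=\sum_{s,a}\sigma_{bsa}f(\tau_{bsa}T_s)=\sum_{l=1}^dz_{bl}u_lu_l^\top,\qquad z_{bl}=\sum_{s,a}\sigma_{bsa}f(\tau_{bsa}w_{ls}).$$
Write $z_l=(z_{1l},\dots,z_{Bl})$, and call $l$ *heavy* if $\lambda_l\ge1/(2\kappa)$.

**Lemma 6.2 (Small Error and Separated Spectrum).** *Assume $nd\nu^2\le1$. With probability at least $0.998$, both of the following hold:*

1. *$\|\widetilde M_b-M_b\|\le\delta$ for every $b$;*
2. *$\|z_l-z_m\|\ge\Gamma:=8\sqrt B\,h/\eta$ for every heavy $l$ and every $m\ne l$, $m\le d$.*

> **Algorithm 3: Approximate Joint Diagonalization**
>
> For each offset $q=0,\dots,B$:
>
> 1. Partition $\mathbb R$ into half-open intervals with endpoints in $h(\mathbb Z+q/(B+1))$. Let $\Pi_b(I)$ be the spectral projector of $\widetilde M_b$ for the interval $I$.
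> 2. Grow sequences $(I_1,\dots,I_b)$ one interval at a time, keeping those with $\|\Pi_b(I_b)\cdots\Pi_1(I_1)\|\ge1/2$.
> 3. For each surviving sequence of length $B$, let $\theta\in\mathbb R^B$ list its midpoints. Find a unit vector $x$ minimizing $\sum_b\|(\widetilde M_b-\theta_bI)x\|^2$. Return $(x,\theta)$ if the minimum is at most $Bh^2$.

**Lemma 6.3 (Joint Diagonalization).** *Algorithm 3 runs in polynomial time and returns at most $4d(B+1)$ pairs. If $\|\widetilde M_b-M_b\|\le\delta$ for all $b$, then:*

1. *every returned pair satisfies $\sum_m\langle x,u_m\rangle^2\|z_m-\theta\|^2\le4Bh^2$;*
2. *for every $l$, some returned pair has $\|z_l-\theta\|\le\sqrt B\,h/2$.*

The three lemmas are proved in Appendix C.

## 7 Robustness of the Recovery Result

Noise perturbs both the sampled fibers and the scores used to choose them. The following condition handles both.

**Definition 7.1 (Bounded Noise Condition).** A symmetric $\Phi$ satisfies the *bounded noise condition* if each of its slices has norm at most $(nd)^{-1/2}$, with $n$ as in (5).

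It suffices that the tensor operator norm satisfy $\|\Phi\|_{\mathsf{op}}\le c\eta/(\kappa L^{7/2}\sqrt d)$. Up to logarithms, this is the dependence on $d$ in the noise condition of [9], where every entry is read.

**Theorem 7.2 (Robust d-FS Guarantee).** *Let $0<\eta\le1/(10\kappa)$. The recovery conclusion of Theorem 5.3 can be achieved in two rounds, with probability at least $0.99$, in each of the following cases.*

1. *The noise is arbitrary and satisfies the bounded noise condition. Then $(d^2+Rd^{3/2})\cdot\mathrm{poly}(L,\kappa,1/\eta)$ entries suffice.*
2. *The entries $\Phi_{ijk}$ with $i\le j\le k$ are independent centered Gaussians of standard deviation at most $c/(d\sqrt n)$. Then $d^2\cdot\mathrm{poly}(L,\kappa,1/\eta)$ entries suffice.*

The proof is in Appendix D.

## 8 Conclusion

The entries $\mathcal T_{iik}$ of a symmetric orthogonal tensor show which other entries are worth reading. For bounded condition number, the worst-case cost of decomposition is $\tilde\Theta(d^2)$ entries, and two rounds are necessary and sufficient to attain it.

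Our bounds count entries. We do not claim sublinear running time, and the exponents of $\kappa$ and $L$ are far from practical. We leave open whether the dependence on $\kappa$, and the term $Rd^{3/2}$ for adversarial noise, can be removed.

# Appendix

## A Proof of Theorem 4.2

In each part we draw a random input. By averaging, we may take the algorithm to be deterministic.

**Part 1.** Consider the 45 vectors in $\mathbb R^9$ given by $\mathbf 1-3e_a$ for $a\le9$ and $\sqrt3(e_a-e_b)$ for $a<b$. Their outer products sum to
$$(3\,\mathbf 1\mathbf 1^\top+9I)+3(9I-\mathbf 1\mathbf 1^\top)=36I.$$
After division by 6 they are therefore the rows of a $45\times9$ matrix with orthonormal columns. The cubes of the entries of each row sum to zero. Hence the tensor with these columns as components has $\mathcal T_{iii}=0$ for all $i$.

Embed its 45 coordinates in $[d]$ by a uniformly random injection. A nonzero entry needs two distinct indices in the image, so any fixed entry is nonzero with probability at most $45^2/d^2$. Consider the execution in which every answer is zero. The actual execution departs from it with probability at most $45^2q/d^2$.

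A fixed unit vector has expected squared mass $45/d$ on the image. It is therefore within $1/10$ of a signed component with probability at most $90/d$. Thus finding even one component requires
$$2/3\le45^2q/d^2+90/d.$$
For $9<R\le d/2$, add $R-9$ known coordinate components and use this construction on the remaining coordinates.

**Part 2.** For $\varsigma=\pm1$, the four vectors $\frac12(1,\epsilon_1,\epsilon_2,\epsilon_3)$ with $\epsilon_i=\pm1$ and $\epsilon_1\epsilon_2\epsilon_3=\varsigma$ are orthonormal. Vectors from different families have inner product $\pm1/2$, so a successful output determines $\varsigma$.

Any two of the three signs are uniformly distributed within either family. The two tensors therefore differ only in the six entries indexed by permutations of the last three coordinates. Choose $\varsigma$ and an embedding in $[d]$ uniformly at random. A fixed set of $q$ entries contains one of these six with probability at most $6q/(d(d-1)(d-2))$. If it contains none, the success probability is at most $1/2$.

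**Part 3.** Take $e_i\otimes e_j\otimes e_k$ with uniform $(i,j,k)$. The argument of Part 1 bounds the success probability by $q/d^3+2/d$. ∎

## B Algorithm 1 Noiseless Convergence Result

Call a sketch *good* if $\|G-\sum_l\lambda_l^2u_lu_l^\top\|\le1/(2\kappa^2)$. The centered summands of $G$ have norm at most $1/K$. By (2), their variances sum to at most $I/K$. Matrix Bernstein shows that a sketch fails to be good with probability at most $2d\exp(-K/(10\kappa^4))$.

We fix $C_1$ below, independently of $K$. We then choose $C_2\ge10^5$ so that all $J^2$ sketches are good with probability at least $0.999$.

Every fiber lies in $\operatorname{span}(u_1,\dots,u_R)$. For a good sketch, the range of $G$ is therefore this span, which equals $V$, and $\|G^+\|\le2\kappa^2$. Since $\mathcal S[T(y)]=Gy$,
$$G^+\mathcal S[T(y)]=y\qquad\text{for all }y\in V.\tag{6}$$

### B.1 Contraction of the Median Step

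**Lemma B.1.** *Let $x$ be a fixed unit vector with $\alpha=\|x-u_l\|\le1/(100\kappa^2)$. One group in step 2 produces a unit vector in $V$ within $\alpha/2$ of $u_l$, except with probability at most $e^{-J/5}$.*

*Proof.* Put $Y=xx^\top-u_lu_l^\top$. Then $\|Y\|_F\le2\alpha$, and
$$\|\mathcal T[Y]\|\le\sum_m\lambda_m|u_m^\top Yu_m|\le2(1-\langle x,u_l\rangle^2)\le2\alpha^2.$$
By (4) and Markov's inequality, with probability at least $0.85$ a given sketch is good and satisfies $\|\mathcal S[Y]\|\le2\alpha^2+2\alpha\sqrt{10/K}$. Since $T(u_l)=\lambda_lu_lu_l^\top$, equation (6) then gives
$$\|\lambda_lG^+\mathcal S[xx^\top]-u_l\|=\lambda_l\|G^+\mathcal S[Y]\|\le4\kappa^2\big(\alpha+\sqrt{10/K}\big)\alpha\le\alpha/12.$$
Normalization at most doubles this error. By Hoeffding's inequality [4], more than half of the results lie within $\alpha/6$ of $u_l$, except with probability $e^{-J/5}$. Their median then lies within $\alpha/2$ of $u_l$. ∎

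### B.2 Conditioning of the Sampled Equations

Put $k=\lceil\log_2(8000d^2)\rceil$, $\beta=2\kappa^2d^3$ and $\gamma=1/(300dk\beta^2)$. We take $C_1$ large enough that $J^2\ge k$.

**Lemma B.2.** *Outside an event of probability $0.001$, if all sketches are good, then $\|D_{w_l}y\|_F\ge\gamma\|y\|$ for all $l\le R$ and $y\in V$.*

*Proof.* Fix $l$, and write $u=u_l$, $w=w_l$ and $P=I-uu^\top$. For the first $k$ sketches define
$$H_ty=G_t^+\mathcal S_t[wy^\top+yw^\top]$$
when sketch $t$ is good, and $H_t=0$ otherwise. These operators are independent. For $y\perp u$ we have $\mathcal T[wy^\top+yw^\top]=0$, so (4) gives
$$\mathbb E\|H_ty\|^2\le8\kappa^4\|y\|^2/K\le\|y\|^2/4.$$

Let $Q_t=(PH_kP)\cdots(PH_{t+1}P)$, with $Q_k=I$. Independence gives $\mathbb E\|Q_t\|_F^2\le d\,4^{t-k}$, and hence
$$\mathbb E\sum_{t=0}^k2^{k-t}\|Q_t\|_F^2\le2d.$$
By Markov's inequality and a union bound, this sum is at most $2000d^2$ for every $l$, with probability at least $0.999$. On that event $\|Q_0\|\le1/2$ and $\|Q_t\|\le45d$.

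Now assume that all sketches are good, and take any $y\in V$. Put $\zeta=\|D_wy\|_F$. By (3), $p_{ij}\ge d^{-2}$, so Cauchy–Schwarz gives $\|\mathcal S_t[Y]\|\le d^3\|Y_\Omega\|_F$ for every $Y$. In particular $\|H_t\|\le2\beta$. By (6), the vector
$$b_t:=y-H_ty=G_t^+\mathcal S_t[T(y)-wy^\top-yw^\top]$$
has norm at most $\beta\zeta$.

Equation (6) also gives $H_tu=2u$. Therefore $Py=PH_tPy+Pb_t$. Multiplying by $Q_t$ and telescoping, we obtain
$$Py=Q_0Py+\sum_{t=1}^kQ_tPb_t,\qquad\text{so}\qquad\|Py\|\le90dk\beta\zeta.$$
Finally, $\langle y,u\rangle u=(I-H_1)Py-b_1$. Thus
$$\|y\|\le(2+2\beta)\|Py\|+\beta\zeta\le\zeta/\gamma.\qquad∎$$

### B.3 Proof of Theorem 5.2

Since $\ln(1/\gamma)=O(L)$, we can choose $C_1$ so that also $dJe^{-J/5}\le0.001$ and $2\sqrt d\,2^{-J}\le\gamma/4$.

Each group is independent of the vector that enters it. By Lemma B.1, with probability at least $0.999$, step 2 ends with $\|x-u_l\|\le2^{-J}$ for every $l$. We have $\|v\|\le\sqrt d$ and $\langle v,u_l\rangle=\lambda_l$. So step 3 starts with an error $\Delta=w-w_l\in V$ of norm at most $\gamma/4$.

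The rest is the usual zero-residual Gauss–Newton argument [15]. From $T(w_l)=w_lw_l^\top$ we get
$$(T(w)-ww^\top)_\Omega=D_w\Delta+(\Delta\Delta^\top)_\Omega.$$
Since $\|D_w-D_{w_l}\|\le2\|\Delta\|$, Lemma B.2 shows that the least singular value of $D_w$ is at least $\gamma/2$. The next error is therefore $-D_w^+(\Delta\Delta^\top)_\Omega$, of norm at most $2\|\Delta\|^2/\gamma$.

By induction, $\|\Delta\|\le(\gamma/2)2^{-2^j}$ after $j$ steps. The weight has error at most $\|\Delta\|$, and the component has error at most $2\kappa\|\Delta\|$. Both are at most $2^{-2^j}$. The three failure events have total probability at most $0.003$. ∎

## C Algorithm 2 Initialization Result

We prove Theorem 5.3 for any valid scores and any symmetric noise with $nd\nu^2\le1$.

### C.1 Proof of Lemma 6.1

Symmetry and the norm bound hold because $X$ is symmetric. Let $A=\mathbf 1\mathbf 1^\top-I_3$ and $N=\tau T_s$, and put
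$$Z=A\otimes N,\qquad\widehat Z=A\otimes\widehat N,\qquad S=\operatorname{diag}(I,S_1,S_2),$$
where $\otimes$ is the Kronecker product. Then $X=S\widehat ZS$.

The eigenvalues of $A$ are $2$ and $-1$, and the corresponding projectors have top-left entries $1/3$ and $2/3$. The top-left block of $\sin Z$ is therefore $f(N)$.

**Step 1: $S$ nearly intertwines $X$ and $Z$.** Fix $y\in\mathbb C^{3d}$, and let $y'$ denote its last two blocks. We have
$$(XS-SZ)y=Sg,\qquad g=\widehat Z(S^2-I)y+(\widehat Z-Z)y.$$
Because $\widehat Z$ has zero diagonal, $g_i$ is independent of $S_{ii}$. Since $\mathbb ES_{ii}^2=1$, it follows that $\mathbb E\|Sg\|^2=\mathbb E\|g\|^2$.

The diagonal entries of $S^2-I$ are independent and centered, and they vanish in the first block. At position $j$ of either other block, the variance is $p_j^{-1}-1$. The matching column of $\widehat Z$ has squared norm $2\tau^2\|\hat t_{sj}\|^2$. The product of these two numbers is at most $2/n$. Also $\|\widehat Z-Z\|\le2\tau\nu$. Hence
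$$\mathbb E\|(XS-SZ)y\|^2\le\frac2n\|y'\|^2+4\tau^2\nu^2\|y\|^2.\tag{7}$$

**Step 2: passing to the exponential.** Differentiating $e^{\mathrm i(1-t)X}Se^{\mathrm itZ}$ in $t$ gives Duhamel's formula
$$e^{\mathrm iX}S-Se^{\mathrm iZ}=\mathrm i\int_0^1e^{\mathrm i(1-t)X}(XS-SZ)e^{\mathrm itZ}\,dt.$$
Apply it to $y_0=(x,0,0)$ with $x\in\mathbb R^d$, and note that $Sy_0=y_0$. The vector $y_t=e^{\mathrm itZ}y_0$ is deterministic and has norm $\|x\|$. Moreover,
$$\|y_t'\|\le\|y_t-y_0\|\le t\|Zy_0\|=\sqrt2\,t\|Nx\|.$$
The matrix $e^{\mathrm i(1-t)X}$ is unitary. Jensen's inequality and (7) therefore give
$$\mathbb E\|e^{\mathrm iX}y_0-Se^{\mathrm iZ}y_0\|^2\le\frac{4}{3n}\|Nx\|^2+4\tau^2\nu^2\|x\|^2.$$
The first block of the vector on the left has imaginary part $(F_s(\tau)-f(N))x$. As $x$ was arbitrary, the lemma follows. ∎

### C.2 Proof of Lemma 6.2

**Part 1.** The summands of $\widetilde M_b-M_b$ are independent and have norm at most 2. They are centered because of the random signs. By Lemma 6.1 and (2), their variances sum to at most
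$$n\,\mathbb E\tau^2\,(2/n+4d\nu^2)\,I\preceq(12\ln\tau_*)\,I.$$
Matrix Bernstein and a union bound over $b$ give Part 1 with probability at least $0.999$, once $C_0$ is large enough.

**Part 2.** We first show that
$$\mathbb E\big(f(\tau a)-f(\tau a')\big)^2\ge c(a-a')^2\qquad\text{if }2/\tau_*\le\max(|a|,|a'|)\le1.\tag{8}$$
Since $f$ is odd, we may assume $a\ge|a'|$. Write $a'=\vartheta a$ with $|\vartheta|\le1$.

The derivative $f'(y)=-\frac43\sin\frac{3y}2\sin\frac y2$ is nonpositive on $[-2,2]$ and bounded away from zero on $[1/2,2]$. For $y\in[1,2]$, the set $[\vartheta y,y]\cap[1/2,2]$ has length at least $(1-\vartheta)/4$. Hence $|f(y)-f(\vartheta y)|\ge c'(1-\vartheta)$.

The interval $[1/a,2/a]$ lies in $[1,\tau_*]$. Restricting $\tau$ to it and substituting $y=\tau a$, we bound the expectation in (8) from below by
$$2a^2\int_1^2\big(f(y)-f(\vartheta y)\big)^2y^{-3}\,dy\ge c\,a^2(1-\vartheta)^2.$$
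This proves (8).

Now fix a heavy $l$ and any $m\ne l$. By orthogonality, $\|w_l-w_m\|^2\ge1/(4\kappa^2)$. The coordinates $s$ with $\max(|w_{ls}|,|w_{ms}|)<2/\tau_*$ contribute at most $16d/\tau_*^2=1/(9\kappa^2)$ to this squared norm. By (8), the variable $\xi=z_{bl}-z_{bm}$ has variance
$$\omega\ge cn/(8\kappa^2).$$
Since $\Gamma^2=O(L^7/\eta^2)$, a large enough $C_3$ ensures $\omega\ge\max\{4,2\Gamma^2\}$.

The variable $\xi$ is a sum of independent centered terms bounded by 2. Thus $\mathbb E\xi^4\le3\omega^2+4\omega\le4\omega^2$. The Paley–Zygmund inequality gives
$$\Pr(|\xi|\ge\Gamma)\ge\Pr(\xi^2\ge\omega/2)\ge1/16.$$
All $B$ independent trials fail with probability at most $e^{-B/16}\le1/(1000d^2)$. A union bound over $(l,m)$ completes the proof. ∎

### C.3 Proof of Lemma 6.3

Fix an offset and a length $b$. The squared Frobenius norms of all products $\Pi_b(I_b)\cdots\Pi_1(I_1)$ sum to $d$, so at most $4d$ sequences survive. Each has at most $d$ extensions with a nonzero projector. This gives the bounds on time and output size.

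For a returned pair, the triangle inequality gives
$$\Big(\sum_b\|(M_b-\theta_bI)x\|^2\Big)^{1/2}\le\sqrt B\,(h+\delta)\le2\sqrt B\,h.$$
Expanding $x$ in the basis $(u_m)$ proves Part 1.

For Part 2, fix $l$. The endpoints of all offsets together form a lattice of spacing $4B\delta$. Each $z_{bl}$ is at distance less than $2B\delta$ from at most one lattice point. There are $B+1$ offsets, so for one of them every $z_{bl}$ is at least $2B\delta$ from all endpoints. For that offset, let $I_b$ be the interval containing $z_{bl}$.

From $\|(\widetilde M_b-z_{bl}I)u_l\|\le\delta$ we get $\|u_l-\Pi_b(I_b)u_l\|\le1/(2B)$. By telescoping, each partial product moves $u_l$ by at most $1/2$, so this sequence survives. Its midpoints satisfy $|z_{bl}-\theta_b|\le h/2$. Testing with $x=u_l$ bounds the minimum in step 3 by $B(h/2+\delta)^2\le Bh^2$, so a pair is returned. ∎

### C.4 Proof of Theorem 5.3

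**Cost.** Step 1 reads at most $2Bn^2\,\mathbb E\tau^2\,W=O(L^2n^2W)$ fibers in expectation, and step 3 reads $O(LnW)$. Substituting (5) gives the stated bound.

**Weight estimates.** For a unit vector $x$ we have $|\Phi(x,x,x)|\le\nu\sum_s|x_s|\le n^{-1/2}$. By (4) and Chebyshev's inequality, one sketch estimates $\mathcal T(x,x,x)$ within $4n^{-1/2}\le\eta/2$ with probability at least $8/9$. There are at most $4d(B+1)$ candidates, and they are independent of these sketches. By Hoeffding's inequality, all medians have this accuracy with probability at least $0.999$. Assume this event and those of Lemma 6.2.

**Classification of candidates.** Let $(x,\theta)$ be returned by Algorithm 3, and put $a_m=\langle x,u_m\rangle$. By Lemma 6.3, the indices with $\|z_m-\theta\|\ge\Gamma/2$ carry total mass
$$\sum a_m^2\le16Bh^2/\Gamma^2=\eta^2/4.$$

Suppose first that $\|z_l-\theta\|<\Gamma/2$ for a heavy $l$. By separation, all other $z_m$ are at least $\Gamma/2$ from $\theta$, so $1-a_l^2\le\eta^2/4$. Choosing the sign of $x$ so that $a_l>0$, we obtain
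$$\|x-u_l\|\le\eta,\qquad|\mathcal T(x,x,x)-\lambda_l|\le(1-a_l^3)+(1-a_l^2)\le\eta/2.$$
Thus $|\hat\lambda-\lambda_l|\le\eta<\lambda_l$, and step 3 selects this sign. If $\lambda_l\ge1/\kappa$, the pair passes the threshold in step 4. Part 2 of Lemma 6.3 supplies such a pair for every such $l$.

Otherwise, the heavy indices carry mass at most $\eta^2/4$. Then
$$|\hat\lambda|\le\frac1{2\kappa}+\frac{\eta^2}4+\frac\eta2<\frac3{4\kappa},$$
and the pair is discarded.

Surviving vectors for the same component are within $2\eta<1$ of each other. Those for different components are at least $\sqrt2-2\eta>1$ apart. Step 4 therefore keeps exactly one pair for each component represented. ∎

## D Robustness of Our Algorithm under Noise

We prove Theorem 7.2 with $\nu=(nd)^{-1/2}$. By Appendix C, it suffices to compute valid scores with small sum from the fibers $\hat t_{ii}$. Each noise fiber $\phi_{ij}$ is a column of a slice, so $\|\phi_{ij}\|\le\nu$ under the bounded noise condition.

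Suppose we know numbers $g_{ij}\ge|\langle\hat t_{ii},\hat t_{jj}\rangle-\langle t_{ii},t_{jj}\rangle|$. Set
$$\rho_{ij}=2\big(\langle\hat t_{ii},\hat t_{jj}\rangle+g_{ij}+\nu^2\big).$$
By Lemma 4.1, $\rho_{ij}\ge2\|t_{ij}\|^2+2\nu^2\ge\|\hat t_{ij}\|^2$. These scores are therefore valid, and
$$W\le2R+4\sum_{ij}g_{ij}+2d.\tag{9}$$

**Arbitrary noise.** We may take $g_{ij}=\nu(\|\hat t_{ii}\|+\|\hat t_{jj}\|)+\nu^2$. Since $\|t_{ii}\|\le\sum_l\lambda_lu_{li}^2$, we have $\sum_i\|\hat t_{ii}\|\le R+d\nu$. Then (9) gives $W=O(R\sqrt d+d)$.

**Gaussian noise.** Let $\sigma=c/(d\sqrt n)$. Each noise slice is symmetric, with independent entries on and above the diagonal. Its norm is at most $C\sigma(\sqrt d+t)$ with probability at least $1-4e^{-t^2}$ [19, Section 4.4]. Each $\langle t_{ii},\phi_{jj}\rangle$ is a centered Gaussian of variance at most $\sigma^2$.

For small enough $c$, union bounds show that with probability at least $0.998$ all noise slices have norm at most $\nu$, and
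$$|\langle t_{ii},\phi_{jj}\rangle|\le C\sigma\sqrt L\le\frac1{4d}\qquad\text{for all }i,j.$$
On this event $|\langle\phi_{ii},\phi_{jj}\rangle|\le\nu^2\le1/(2d)$, so we may take $g_{ij}=1/d$. Then (9) gives $W=O(d)$.

In both cases Algorithm 2 reads $O(L^{16}\kappa^4\eta^{-4}\,dW)$ entries in expectation. We abort if it would exceed 1000 times the resulting bound. The total failure probability is below $0.01$. ∎
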